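# Riemannian Volumes of α-Families: The Simplex Is the Largest Mixture Family

Claude

*Autonomous unpublished manuscript*

(Abbreviation: Volumes of α-Families)

**Summary.** The Fisher metric assigns a volume to each family of probability distributions. We prove that an $n$-dimensional mixture family, on any sample space, has volume at most $V_n=\pi^{(n+1)/2}/\Gamma((n+1)/2)$. Equality holds only for the family of all distributions on $n+1$ atoms, up to a sufficient statistic. The bound extends to finite-dimensional quantum mixture families. For algebraic models of degree $D$ on finitely many atoms, the sharp bound is $DV_n$. The minimax regret of prediction under logarithmic loss with nonnegative affine likelihoods is determined, up to a term tending to zero, on every convex body of parameters. It follows that the simplex is asymptotically the hardest mixture family of its dimension, uniformly over all such families. For α-families with $-1\le\alpha<1$ the volume is at most $(2/(1-\alpha))^nV_n$. The bound $V_n$ itself holds for $\alpha=0$, and in dimension one exactly for $\alpha\le1/3$. It fails in all dimensions for $\alpha>1/3$, and in dimensions $n\ge14$ for sufficiently negative α.

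AMS 2020 subject classifications. Primary 53B12; Secondary 62B10, 32U15, 52A40.

Key words and phrases. α-family, mixture family, Fisher information, Jeffreys prior, minimax regret, Monge–Ampère measure.

## 1. Introduction

Nagaoka and Amari [15] proposed to study a statistical model through the geometry of the whole family. They singled out the α-families, whose extensions to finite measures are completely α-flat. These include the exponential families ($\alpha=1$) and the mixture families ($\alpha=-1$). The simplex of all distributions on finitely many atoms is an α-family for every α. Their theory is mainly local. The present paper takes up a global question: how large can an α-family of given dimension be?

The statistical measure of size is the Riemannian volume. Clarke and Barron [8] and Rissanen [17] showed, under regularity conditions, that its logarithm is the model-dependent constant in the minimax cost of prediction and coding. Ordentlich and Cover [16] and Xie and Barron [21] treated the simplex including its boundary, and Takeuchi and Barron [20] treated wide classes of regular models. These results evaluate the cost for a given model. They do not say how large it can be when the sample space is arbitrary. For a mixture family the parameter domain can be any convex body, and the metric can be singular all along its boundary. The best estimate we know for sequential prediction on an arbitrary convex body is that of Hazan, Agarwal and Kale [10], with leading term $n\log m$ for $m$ observations.

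We prove that the simplex is the unique largest mixture family (Theorem 2), and extend the bound to algebraic models (Theorem 3). We then attach an affine invariant $\Omega(K)\le V_n$ to each convex body $K\subset R^n$, and show that the minimax regret on $K$ is

$$\frac n2\log\frac m{2\pi}+\log\Omega(K)+o(1)$$

(Theorem 4). The upper estimate is uniform in $K$, and no regularity of the boundary or of the likelihoods is assumed. Other values of α are studied in Theorems 5–7. There the answer is partial. In particular, we do not decide whether the simplex is largest for $-1<\alpha<0$ and $n\ge2$.

The method is to give complex values to the affine coordinates. The $L^1$-norm of the resulting complex density yields a plurisubharmonic function whose normal derivative is the Fisher norm. Its total Monge–Ampère mass depends only on the dimension.

The analytic background comes from approximation theory. Bedford and Taylor [4], Baran [2], and Burns, Levenberg, Ma'u and Révész [7] computed Monge–Ampère measures of real convex bodies, and the inscribed ellipses of Section 2.3 are due to Sarantopoulos [18]. Once Lemma 1 has identified these ellipses with Fisher information, the first part of Theorem 1 can also be deduced from [7]. We give a direct proof, which also supplies the boundary estimate and the extension to other α. For $|\alpha|<1$, the centro-affine isoperimetric inequality (Lutwak [14]) provides another bound on the volume. It is better than that of Theorem 5 for $\alpha>0$, but its constant diverges as $\alpha\to-1$.

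## 2. Information Geometry of a Convex Body

### 2.1. α-families and their volumes

Let $\mu$ be a σ-finite measure on a sample space $X$. For $\alpha<1$ put $\beta=2/(1-\alpha)$. Take linearly independent functions $\phi_0,\dots,\phi_n\in L^\beta(\mu)$, and assume that the cone of their nonnegative linear combinations, meaning those which are $\ge0$ almost everywhere, has interior points. This cone has a compact base, which we identify with a convex body $K\subset R^n$. Its members are functions $a(x,\theta)\ge0$, affine in $\theta\in K$. The corresponding α-family $P$ of [15] is

$$p(x,\theta)=a(x,\theta)^\beta\Big/\int a(x,\theta)^\beta d\mu .\tag{2.1}$$

Its Fisher metric $g$ is defined in the interior $K^\circ$, and

$$\mathrm{Vol}(P)=\int_{K^\circ}\sqrt{\det g(\theta)}\,d\theta .$$

Upper bounds for this volume apply also to families with smaller parameter domains. For a mixture family we choose the base so that $p=a$.

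**Example 1.** Let $q_0,\dots,q_n$ be probability densities with disjoint supports. The family of all their mixtures is called a *simplex*. In terms of the weights $\lambda_i$, the map $(2\sqrt{\lambda_i})$ is an isometry onto an orthant of the sphere of radius 2. Hence its volume is half the area of the unit $n$-sphere,

$$V_n=\frac{\pi^{(n+1)/2}}{\Gamma((n+1)/2)}=\frac{(2\pi)^n}{n!\,|B|}.\tag{2.2}$$

Here and below $B$ is the unit ball of $R^n$, and $|\cdot|$ denotes the Lebesgue measure of a set.

### 2.2. Experiments

Let $K$ be any convex body in $R^n$, and let $\mathcal L$ be the cone of affine functions which are nonnegative on $K$. The linear part of $\ell\in\mathcal L$ is written $\ell'$. An *experiment* $M$ on $K$ is a family of probability densities $p(x,\theta)$, on any sample space, which is affine in $\theta\in K$. Its Fisher metric, possibly degenerate, is

$$g_M(\theta;v)=\int\frac{p'(x,v)^2}{p(x,\theta)}\,d\mu .$$

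A finite experiment is a list of members of $\mathcal L$ with sum 1. Positivity on $K$ gives

$$|p'(x,v)|\le p(x,\theta)\,|v|/\mathrm{dist}(\theta,\partial K).\tag{2.3}$$

Thus the scores are locally uniformly bounded in $K^\circ$. The same holds for $a'/a$ in (2.1). This justifies all differentiations under the integral sign below.

For $\theta\in K^\circ$ define

$$F(\theta,v)=\sup_M\sqrt{g_M(\theta;v)},\qquad \omega(\theta)=\sup_M\sqrt{\det g_M(\theta)} .$$

Then $F(\theta,\cdot)$ is a norm. It is the support function of the closed convex hull $Z_\theta$ of the ellipsoids $g_M(\theta)^{1/2}B$. Putting $\rho(\theta)=|Z_\theta|/|B|$, we have

$$\sqrt{\det g_M}\le\omega\le\rho .\tag{2.4}$$

The integrals of these densities are affine invariants. We write

$$\Omega(K)=\int_K\omega\,d\theta .$$

The supremum defining $\omega(\theta)$ is attained by a finite experiment. Indeed, the law of the score vector at $\theta$ is a probability measure with mean zero on the compact set

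$$\{s:\ 1+s\cdot(\xi-\theta)\ge0\text{ for all }\xi\in K\},$$

and $g_M(\theta)$ is its covariance. Conversely, every such measure defines an experiment with densities $1+s\cdot(\xi-\theta)$. The assertion follows from weak compactness and Carathéodory's theorem.

By John's theorem [12], affine coordinates can be chosen so that

$$B\subset K\subset nB .\tag{2.5}$$

In these coordinates the $2n$ functions $(1\pm\theta^i/n)/(2n)$ form an experiment $M_0$ with $g_{M_0}\ge n^{-3}I$.

### 2.3. Inscribed ellipses

**Lemma 1.** *We have $F(\theta,v)\le1$ if and only if there is $w\in K$ such that*

$$\ell'(v)^2\le\ell(\theta)\ell(w)\qquad\text{for all }\ell\in\mathcal L.\tag{2.6}$$

*In that case $K$ contains the ellipse*

$$\theta(\tau)=\theta\cos^2\tau+2v\sin\tau\cos\tau+w\sin^2\tau .\tag{2.7}$$

Proof. If (2.6) holds, then $g_M(\theta;v)\le\int p(x,w)d\mu=1$ for every $M$.

Conversely, suppose $F(\theta,v)\le1$. For $\lambda\in\mathcal L$ let

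$$\Phi(\lambda)=\sup\sum_i\ell_i'(v)^2/\ell_i(\theta),$$

where the supremum is over finite decompositions $\lambda=\sum\ell_i$ into nonzero members of $\mathcal L$. This function is finite by (2.3), superadditive and positively homogeneous. It is therefore concave, and has a supergradient $\Lambda$ at the interior point $1$ of $\mathcal L$. By homogeneity, $0\le\Phi\le\Lambda$ on $\mathcal L$ and $\Lambda(1)=\Phi(1)\le1$.

Add to $\Lambda$ a nonnegative multiple of the evaluation at $\theta$ so that $\Lambda(1)=1$. It is then the evaluation at a point $w\in K$, and (2.6) follows from $\ell'(v)^2/\ell(\theta)\le\Phi(\ell)$.

Finally, (2.6) makes every $\ell\in\mathcal L$ nonnegative on (2.7), so the ellipse lies in $K$. ∎

**Lemma 2.** *Suppose that an experiment $M$ satisfies $g_M(\theta;v)=F(\theta,v)^2$ for all $v$ at one point $\theta\in K^\circ$. Then $K$ is a geometric simplex and $M$ is a simplex in the sense of Example 1.*

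Proof. Let $\mathcal A$ be the space spanned by 1 and the scores $X_v=p'(x,v)/p(x,\theta)$. It consists of bounded functions and has dimension $n+1$.

Let $F(\theta,v)=1$ and take $w$ as in Lemma 1. Then $X_v^2\le p(x,w)/p(x,\theta)$, and both sides have expectation 1. They are therefore equal, so that $X_v^2\in\mathcal A$. It follows that $\mathcal A$ is an algebra, and hence is spanned by the indicators of a partition $A_0,\dots,A_n$. Thus

$$p(x,\xi)=\sum_i\lambda_i(\xi)q_i(x),$$

where $q_i$ is $p(\cdot,\theta)$ conditioned on $A_i$, and $\xi\mapsto\lambda(\xi)$ is an injective affine map of $K$ into the standard simplex.

Fix $i$ and choose $v$ so that $X_v$ is the standardized indicator of $A_i$. Along (2.7) the density is $p(x,\theta)(\cos\tau+X_v\sin\tau)^2$. For a suitable $\tau$ it vanishes outside $A_i$. The image of $K$ thus contains every vertex. ∎

## 3. Complex Parameters

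### 3.1. A plurisubharmonic function

Let $a(x,\theta)\ge0$ be integrable in $x$ and affine in $\theta\in K$. Extend it to $z\in C^n$ and put

$$A(z)=\int|a(x,z)|\,d\mu,\qquad T(z)=\int a(x,z)\,d\mu .$$

Assume that $A>0$ everywhere, and define

$$U=\log\big(A+\sqrt{A^2-|T|^2}\big),\qquad H=U-\log|T|=\operatorname{arccosh}(A/|T|).$$

For an experiment, $T=1$ and $H=U$.

**Lemma 3.** *The function $U$ is continuous and plurisubharmonic, and $U\le\log^+|z|+\mathrm{const}$. The function $H^2$ is smooth near $K^\circ$, and*

$$H(\theta+iy)^2=g(\theta;y)+O(|y|^4),\tag{3.1}$$

*where $g$ is the Fisher metric of the family $a/T$.*

Proof. Continuity and the growth bound are clear. Suppose first that there are $N$ atoms, with masses $a_j(z)$. For $\xi\in R^N$ the product

$$Q_\xi(z)=\prod_{e\in\{\pm1\}^N}\ \sum_je_j\xi_j\sqrt{a_j(z)}$$

is a polynomial in $z$.

Fix $z$, and multiply the vector $(\sqrt{a_j})$ by a unimodular number so that the sum of its squares is $|T|$. Its real and imaginary parts are then orthogonal, with lengths $b,c$ satisfying $b^2+c^2=A$ and $b^2-c^2=|T|$. The mean of $\log|b\cos\tau+ic\sin\tau|$ over $\tau$ is $\log((b+c)/2)$, and $(b+c)^2=e^U$. Hence, for a standard normal vector $\xi$,

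$$2^{-N}E\log|Q_\xi(z)|=\tfrac12U(z)+\mathrm{const}.$$

So $U$ is an average of plurisubharmonic functions. On a general sample space, $A$ is a locally uniform limit of the corresponding functions for finite partitions, and the conclusion persists.

By (2.3), $A(\theta+iy)=\int\{a(x,\theta)^2+a'(x,y)^2\}^{1/2}d\mu$ is smooth near $K^\circ$. It is even in $y$, and so is $|T|$. Expansion gives $A/|T|=1+\frac12g(\theta;y)+O(|y|^4)$. Since $(\operatorname{arccosh}s)^2$ is analytic at $s=1$ with derivative 2, (3.1) follows. ∎

### 3.2. Monge–Ampère measures

We use the following facts (Bedford and Taylor [3]; Klimek [13]). For continuous plurisubharmonic functions, $dd^cu_1\wedge\dots\wedge dd^cu_n$ is a positive measure. It is local, symmetric, multilinear and invariant under holomorphic changes of coordinates. Integration by parts is valid against compactly supported differences of such functions. Where $u$ is smooth, $(dd^cu)^n$ has density $n!\det(4\partial_j\bar\partial_ku)$. If $u=c\log|z|+b$ outside a ball, then $(dd^cu)^n$ has compact support and total mass $(2\pi c)^n$.

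The next lemma is a form of an inequality of Bedford and Taylor [5].

**Lemma 4.** *Let $u$ be continuous and plurisubharmonic, equal to $c\log|z|+b$ outside a ball, and nondecreasing along the rays from $0$. Then, for $0<t<1$,*

$$\int\{u(z/t)-u(z)\}\,(dd^cu)^n\le nc\,(2\pi c)^n\log(1/t).$$

Proof. Put $h=c\log(1/t)$, $\tilde u(z)=u(z/t)-h$ and $\varphi=\tilde u-u$. Then $\varphi$ has compact support and $\varphi+h\ge0$. The measures $\nu_j=(dd^c\tilde u)^j\wedge(dd^cu)^{n-j}$ have compact supports and the common mass $(2\pi c)^n$. Integration by parts gives

$$\int u\,d\nu_{j+1}-\int u\,d\nu_j=\int\varphi\,d\nu_j .$$

Since $\nu_n$ is the image of $\nu_0$ under $z\mapsto tz$,

$$\sum_{j<n}\int\varphi\,d\nu_j=\int\{u(tz)-u(z)\}\,d\nu_0\le0 .$$

Hence $\sum_{j<n}\int(\varphi+h)\,d\nu_j\le nh(2\pi c)^n$. All terms are nonnegative, and the first is the required integral. ∎

**Lemma 5.** *Let $W\subset R^n$ be open, and let $u_\varepsilon$ be continuous plurisubharmonic functions. Suppose that, locally in $(\theta,y)\in W\times R^n$ and for small $\varepsilon$,*

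$$u_\varepsilon(\theta+i\varepsilon y)=q(\theta+i\varepsilon y)+\varepsilon\Psi(\theta,y,\varepsilon),$$

*where $q$ is smooth and $\Psi$ is smooth up to $\varepsilon=0$. Suppose that $\Psi(\theta,\cdot,0)$ is at least the support function of a compact convex set $Y_\theta$, measurable in $\theta$. If $\chi_\varepsilon\ge0$ are continuous and $\chi_\varepsilon(\theta+i\varepsilon y)\to\chi(\theta)$, then*

$$\liminf_{\varepsilon\to0}\int\chi_\varepsilon\,(dd^cu_\varepsilon)^n\ge n!\int_W\chi(\theta)\,|Y_\theta|\,d\theta .$$

Proof. Keep only the open set where $u_\varepsilon$ is smooth, and substitute $z=\theta+i\varepsilon y$, with Jacobian $\varepsilon^n$. At this point the matrix $4\varepsilon\,\partial\bar\partial u_\varepsilon$ tends to the Hessian $\Psi_{yy}(\theta,y,0)$, which is therefore positive semidefinite. By Fatou's lemma the lower limit is at least

$$n!\int_W\chi(\theta)\int_{R^n}\det\Psi_{yy}(\theta,y,0)\,dy\,d\theta .$$

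For $\eta$ in the interior of $Y_\theta$, the function $\Psi(\theta,y,0)-\eta\cdot y$ attains a minimum. So the gradient image of $\Psi(\theta,\cdot,0)$ contains that interior, and the inner integral is at least $|Y_\theta|$. ∎

### 3.3. The fundamental inequality

**Theorem 1.** *Let $K\subset R^n$ be a convex body.*

*1) $\int_K\rho\,d\theta\le V_n$.*

*2) Under (2.5), for $0<\delta<1/4$,*

$$\int_{K\setminus(1-\delta)K}\rho\,d\theta\le c_n\sqrt\delta ,$$

*where $c_n$ depends only on $n$.*

Proof. Assume (2.5). Take experiments $M_1,\dots,M_J$, with functions $H_j$ and metrics $g_j$. Let $Y_\theta$ be the convex hull of the ellipsoids $g_j(\theta)^{1/2}B$. For a positive integer $k$ and a number $c>J^{1/2k}$ put

$$u_\varepsilon=\max\Big\{\Big(\varepsilon^{2k}+\sum_jH_j^{2k}\Big)^{1/2k},\ c\log\frac{|z|}{3n}\Big\}.$$

The first entry is a convex increasing function of the nonnegative plurisubharmonic functions $H_j$. So $u_\varepsilon$ is plurisubharmonic. It equals the first entry for $|z|\le3n$, and the second for large $|z|$. It is nondecreasing along rays, because each function $A$ is convex with its minimum at $0$.

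By Lemma 3, Lemma 5 applies on $K^\circ$ with $q=0$ and

$$\Psi(\theta,y,0)=\Big(1+\sum_jg_j(\theta;y)^k\Big)^{1/2k}\ge\max_j\sqrt{g_j(\theta;y)} .$$

Take first $\chi_\varepsilon=1$. Take next $\chi_\varepsilon(z)=u_\varepsilon(z/t)-u_\varepsilon(z)$ with $t=1-2\delta$, and use Lemma 4. Letting $k\to\infty$ and $c\to1$, we obtain from (2.2)

$$\int_K\frac{|Y_\theta|}{|B|}d\theta\le V_n,\qquad \int_K\max_jH_j(\theta/t)\,\frac{|Y_\theta|}{|B|}d\theta\le nV_n\log\frac1t .\tag{3.2}$$

Now choose a sequence of experiments whose metrics are dense among all $g_M$ for locally uniform convergence on $K^\circ$. Include in it a dense set of experiments with two outcomes. As $J\to\infty$, $|Y_\theta|$ increases to $|Z_\theta|$. This proves 1).

If $\theta\notin(1-\delta)K$, then $\theta/t\notin(1+\delta)K$. So there is a linear function $\eta$ with $\max_K\eta=1$ and $\eta(\theta/t)>1+\delta$. By (2.5), $\ell=(1-\eta)/(n+1)$ takes values in $[0,1]$ on $K$. The experiment $(\ell,1-\ell)$ has $A(\theta/t)>1+2\delta/(n+1)$. By (3.2), the integral in 2) is therefore at most

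$$\frac{nV_n\log\{1/(1-2\delta)\}}{\operatorname{arccosh}\{1+2\delta/(n+1)\}}\le c_n\sqrt\delta .\qquad∎$$

## 4. Volumes of Mixture Families and Algebraic Models

### 4.1. Mixture families

**Theorem 2.** *Let $P$ be an $n$-dimensional mixture family on any sample space, with parameter body $K$. Then*

$$\mathrm{Vol}(P)\le\Omega(K)\le V_n .$$

*We have $\mathrm{Vol}(P)=V_n$ if and only if $P$ is a simplex. For any convex body, $\Omega(K)\le V_n$, with equality if and only if $K$ is a simplex.*

Proof. The inequalities follow from (2.4) and Theorem 1, and Example 1 gives equality for simplices.

If $\mathrm{Vol}(P)=V_n$, then $\sqrt{\det g}=\rho$ at some interior point $\theta$. The ellipsoid $g^{1/2}B$ lies in $Z_\theta$ and has the same volume, so the two coincide. Lemma 2 now applies. If $\Omega(K)=V_n$, we argue in the same way with an experiment attaining $\omega(\theta)$ at a point where $\omega=\rho$. ∎

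In particular, the Jeffreys prior of a mixture family is always proper.

**Corollary 1.** *An $n$-dimensional convex set of density matrices has volume at most $V_n$ in the quantum Fisher metric of the symmetric logarithmic derivative, which is four times the Bures metric.*

Proof. Every measurement gives an experiment on the closure of the set. In each direction, the quantum Fisher information is the supremum of the Fisher informations of measurements (Braunstein and Caves [6]). So it is at most $F^2$, and its volume element is at most $\rho$. ∎

Sommers and Życzkowski [19] found by direct integration that the set of all complex density matrices of a given size has the volume of a hemisphere, which is $V_n$ in our normalization. Corollary 1 shows that this value is the maximum over all convex sets of that dimension.

### 4.2. Algebraic models

On finitely many atoms, a mixture family is a model of degree one. The bound for higher degrees follows from the classical formula of Crofton. It states that the volume of an $n$-dimensional submanifold of real projective space is the volume of $RP^n$ times the mean number of its intersections with a random linear subspace of codimension $n$ (see [11]).

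**Theorem 3.** *Let $P$ be an $n$-dimensional submanifold of the positive distributions on $N$ atoms. Suppose that it lies in a complex projective variety of pure dimension $n$ and degree $D$. Then*

$$\mathrm{Vol}(P)\le DV_n .$$

*For every $n$ and $D$, this is the best bound which does not depend on $N$.*

Proof. The inverse image of the variety under $(y_j)\mapsto(y_j^2)$ has dimension $n$, and its degree is at most $2^{N-1-n}D$ by Bézout's theorem. Its real part contains $2^{N-1}$ disjoint copies $(\pm\sqrt{p_j})$ of $P$ in $RP^{N-1}$. Each copy has volume $2^{-n}\mathrm{Vol}(P)$.

Almost every real linear subspace of codimension $n$ meets the inverse image in finitely many points, whose number is at most the degree. Since $RP^n$ has volume $V_n$, Crofton's formula gives

$$2^{N-1-n}\,\mathrm{Vol}(P)\le2^{N-1-n}DV_n .$$

For sharpness, consider the curve $p_j\propto R^{-j^2}t^j$, $j=0,\dots,D$, $t>0$, which has degree $D$. As $R\to\infty$, its point $t=R^{2j}$ tends to the $j$-th vertex of the simplex. Two vertices are at distance $\pi$, so the length tends to $D\pi=DV_1$.

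To raise the dimension, form the *pyramid* over a family. Give a new atom the probability $\cos^2\tau$, $0<\tau<\pi/2$, and multiply the old probabilities by $\sin^2\tau$. The metric becomes $4d\tau^2+\sin^2\tau\,g$. The volume is multiplied by the same factor as for a simplex, so $\mathrm{Vol}/V_n$ is unchanged. The degree is also unchanged. ∎

## 5. Minimax Regret

### 5.1. Prediction on a convex body

At each of $m$ steps a player chooses $\theta_j\in K$, and then learns a nonzero function $\ell_j\in\mathcal L$. Put $f=\prod_j\ell_j$. The regret is

$$\log\max_Kf-\sum_j\log\ell_j(\theta_j).$$

Let $R_m(K)$ be its minimax value over all strategies and all sequences. For a simplex this is the problem of portfolio selection [16].

**Theorem 4.** *For every convex body $K\subset R^n$,*

$$R_m(K)=\frac n2\log\frac m{2\pi}+\log\Omega(K)+o(1).$$

*The upper estimate is uniform in the following sense. For $\epsilon>0$ there is $m_0(n,\epsilon)$ such that every $K$ carries a measure $\nu$ of mass at most $\Omega(K)+\epsilon$ with*

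$$\max_Kf\le\Big(\frac m{2\pi}\Big)^{n/2}\int f\,d\nu\tag{5.1}$$

*for all $m\ge m_0$ and all products $f$ of $m$ members of $\mathcal L$.*

We prepare two lemmas, under the normalization (2.5). Let $f\not\equiv0$ attain its maximum at $\hat\theta$, and put $r_j=\ell_j/\ell_j(\hat\theta)$. We may suppose that $f=\prod_{j=1}^m r_j$. The derivative of $\log f$ from $\hat\theta$ toward any point of $K$ is nonpositive. Therefore

$$r_0=m-\sum_{j=1}^mr_j\in\mathcal L,\qquad r_0(\hat\theta)=0 .\tag{5.2}$$

**Lemma 6.** *If $\hat\theta\in(1-\delta)K$, then $\int f\omega\,d\theta\ge(1-o(1))(2\pi/m)^{n/2}$, where $o(1)$ depends only on $n$, $\delta$ and $m$.*

Proof. Here $r_0=0$ and $|r_j'|\le1/\delta$. Fix $0<\gamma<1/2$. Consider the experiment which performs $(r_j/m)_{j\le m}$ with probability $1-\gamma$, and $M_0$ with probability $\gamma$. Define the quadratic form

$$S(v)=\frac1m\sum_jr_j'(v)^2+\gamma n^{-3}|v|^2 .$$

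For $|\theta-\hat\theta|\le\gamma\delta$ we have $|r_j-1|\le\gamma$. The metric of this experiment is then at least $(1-2\gamma)S$. Moreover, $\log r\ge(r-1)-(r-1)^2/\{2(1-\gamma)\}$ for $|r-1|\le\gamma$. Thus, on this ball,

$$\omega\ge(1-2\gamma)^{n/2}\sqrt{\det S},\qquad \log f\ge-\frac{mS(\theta-\hat\theta)}{2(1-\gamma)} .$$

Since $S\ge\gamma n^{-3}I$, the ball carries a fraction of the Gaussian integral which tends to 1 uniformly. Integrate, let $m\to\infty$, and then let $\gamma\to0$. ∎

**Lemma 7.** *There is $b_n>0$ such that, for $m\ge2$ and every position of $\hat\theta$,*

$$\int_{K\cap\{|\theta-\hat\theta|\le m^{-1/2}\}}f\rho\,d\theta\ge b_nm^{-n/2}.$$

Proof. Write $r=(r_1,\dots,r_m)$, with the Euclidean norm $\|\cdot\|$, and put

$$d(\theta)=r_0(\theta)+\|r(\theta)-1\|+\sqrt m\,|\theta-\hat\theta|,\qquad G=\{\theta\in K:\ d(\theta)\le1/2\}.$$

The function $d$ is convex and positively homogeneous about $\hat\theta$. So $G$ is a convex body, contained in the domain of integration. On $G$ we have $\log f\ge-r_0-\|r-1\|^2\ge-1$.

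Let $\theta\in G^\circ$ and $F(\theta,v)=1$. Take $w$ from Lemma 1. Let $\theta_\pm\in K$ be the points $\theta(\pm\tau)$ of (2.7), where $\tau=\arcsin m^{-1/2}$. We bound the three terms of $d(\theta_\pm)$.

First, $0\le r_0\le m$ on $K$, so that

$$r_0(\theta_\pm)\le r_0(\theta_+)+r_0(\theta_-)\le2r_0(\theta)+2r_0(w)/m\le3 .$$

Second, (2.6) and (5.2) give

$$\|r'(v)\|^2\le\sum_jr_j(\theta)r_j(w)\le3m/2,\qquad \|r(w)-1\|\le2m .$$

Hence $\|r(\theta_\pm)-1\|\le\frac12+2\sqrt{3/2}+2<5$.

Third, $(\theta+w)/2\pm v\in K$ gives $|v|\le n$. Hence $\sqrt m\,|\theta_\pm-\hat\theta|\le\frac12+4n$.

Altogether $d(\theta_\pm)\le L/2$, where $L=8n+18$. So both points $\hat\theta+(\theta_\pm-\hat\theta)/L$ belong to $G$. Their difference is $4v\sin\tau\cos\tau/L$, and it follows that $v\in\frac12L\sqrt m\,(G-G)$.

The set $Z_\theta$ is the polar of the unit ball of $F(\theta,\cdot)$. Denoting polars by an asterisk, we have shown that

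$$Z_\theta\supset\frac2{L\sqrt m}(G-G)^* .$$

John's theorem for $G$ gives $|G|\,|(G-G)^*|\ge(2n)^{-n}|B|^2$. Therefore

$$\int_Gf\rho\,d\theta\ge e^{-1}|B|\,(nL\sqrt m)^{-n}.\qquad∎$$

Proof of Theorem 4. Put

$$d\nu=\Big\{(1+\gamma)\,\omega+\frac{(2\pi)^{n/2}}{b_n}\,\rho\,1_{K\setminus(1-2\delta)K}\Big\}d\theta .$$

By Theorem 1, its mass is at most $\Omega(K)+\epsilon$ for small $\gamma,\delta>0$ depending only on $n$ and $\epsilon$.

If $\hat\theta\in(1-\delta)K$, then (5.1) follows for large $m$ from Lemma 6. Otherwise, for $m\ge\delta^{-2}$, the ball in Lemma 7 misses $(1-2\delta)K$, and (5.1) follows from that lemma.

Let the player choose the posterior mean under the prior $\nu/\nu(K)$. Since the $\ell_j$ are affine, $\prod\ell_j(\theta_j)=\int f\,d\nu/\nu(K)$. This proves the upper estimate.

For the lower estimate, let each $\ell_j$ be an outcome of a finite experiment, chosen according to the earlier outcomes. For any strategy of the player, the sum of $\prod\ell_j(\theta_j)$ over all paths is 1. Hence

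$$e^{R_m(K)}\ge\sum_{\rm paths}\max_Kf\ge\sum_\theta\mathrm{Prob}_\theta(\tilde\theta=\theta)\tag{5.3}$$

for every estimator $\tilde\theta$, where the last sum is over any finite subset of $K$.

For $\xi\in K^\circ$ take a finite experiment attaining $\omega(\xi)$, with score vector $s(x)$ at $\xi$. Because the densities are affine, the statistic $\xi+g(\xi)^{-1}s(x)$ is unbiased for all $\theta$. Its covariance $\Sigma_\xi(\theta)$ is continuous and positive definite on $K^\circ$, and $\det\Sigma_\xi(\xi)^{-1/2}=\omega(\xi)$.

The supremum of the continuous functions $\det\Sigma_\xi^{-1/2}$ is thus at least $\omega$, and it is the supremum of countably many of them. So there are finitely many disjoint closed cubes $Q_i\subset K^\circ$, with such experiments and covariances $\Sigma_i$, for which

$$\sum_i\int_{Q_i}\det\Sigma_i^{-1/2}\,d\theta\ge\Omega(K)-\epsilon .$$

Perform $M_0$ during the first $\lfloor\sqrt m\rfloor$ steps, estimate $\theta$ from the frequencies, and select the nearest cube. The selection is correct with probability tending to 1, uniformly on $\bigcup Q_i$. During the remaining $m'$ steps perform the experiment of that cube. Let $\tilde\theta$ be the mean of its statistic, rounded to the cubic lattice of mesh $h/\sqrt{m'}$.

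By the central limit theorem for bounded variables, uniformly for lattice points $\theta\in Q_i$,

$$\mathrm{Prob}_\theta(\tilde\theta=\theta)=N(0,\Sigma_i(\theta))\big([-h/2,h/2]^n\big)+o(1).$$

Insert this in (5.3), pass to the Riemann integral, and let $h\to0$. We get

$$\liminf_{m\to\infty}\ (2\pi/m)^{n/2}e^{R_m(K)}\ge\Omega(K)-\epsilon .\qquad∎$$

### 5.2. The hardest mixture family

The minimax regret of a family $P$ for $m$ independent observations is

$$R_m(P)=\log\int\max_{\theta\in K}\prod_{j=1}^mp(x_j,\theta)\,d\mu^m .$$

**Corollary 2.** *Let the supremum range over all $n$-dimensional mixture families on all sample spaces. Then, for fixed $n$ and $m\to\infty$,*

$$\sup_PR_m(P)=\frac n2\log\frac m{2\pi}+\log V_n+o(1).$$

Proof. Apply (5.1) to $f=\prod_jp(x_j,\cdot)$, integrate over the sample, and use Theorem 2. This gives the upper bound. The simplex has exactly the stated expansion [16], [21]. ∎

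The family in Corollary 2 may depend on $m$, and its sample space may be much larger than the sample.

## 6. Other Values of α

### 6.1. Upper bounds

**Theorem 5.** *For $-1\le\alpha<1$, every $n$-dimensional α-family satisfies*

$$\mathrm{Vol}(P)\le\Big(\frac2{1-\alpha}\Big)^nV_n .$$

*For $\alpha=0$ it satisfies $\mathrm{Vol}(P)\le V_n$.*

Proof. By Theorem 2 we may assume $\beta>1$. For $\xi\in K$ put

$$a_\xi(x,\theta)=a(x,\theta)\,\{a(x,\xi)/\|a(\cdot,\xi)\|_\beta\}^{\beta-1}.$$

Let $T_\xi,U_\xi,H_\xi,g_\xi$ be the objects of Section 3.1 for $a_\xi$. The last three are used only for $\xi\in K^\circ$, where $A>0$ by linear independence. The metric $g_\xi(\theta)$ is jointly continuous there. Comparison of the scores gives $g_\theta(\theta)=\beta^{-2}g(\theta)$. By Hölder's inequality, the continuous function $\xi\mapsto T_\xi(\theta)$ on $K$ has its unique maximum at $\xi=\theta$.

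Take distinct points $\xi_1,\dots,\xi_J\in K^\circ$, and write $j$ for the index $\xi_j$. The affine functions $T_j$ are distinct. So the open sets $W_j\subset K^\circ$ on which $T_j$ is strictly the largest cover $K$ up to a null set.

The function $\log|T_j|+(H_j^2+\varepsilon^2)^{1/2}$ is plurisubharmonic off the complex hyperplane $T_j=0$. It extends continuously across it, with value $U_j$, and is therefore plurisubharmonic everywhere. Let $u_\varepsilon$ be the maximum of these $J$ functions and of $c\log|z|-b$, where $c>1$ and $b$ is large.

Near a point of $W_j$, the $j$-th function is the largest for small $\varepsilon$. Lemma 5 applies on $\bigcup W_j$, with $q=\log|T_j|$ on $W_j$ and $\chi_\varepsilon=1$. Letting $c\to1$, we obtain

$$\sum_j\int_{W_j}\sqrt{\det g_j}\,d\theta\le V_n .$$

Let the $\xi_j$ run through a dense sequence. For almost every $\theta$, the point $\xi_j$ with $\theta\in W_j$ tends to $\theta$ as $J\to\infty$. Fatou's lemma gives $\beta^{-n}\mathrm{Vol}(P)\le V_n$.

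The assertion for $\alpha=0$ is a consequence of Ball's form [1] of the Brascamp–Lieb inequality. It states that, for unit vectors $u_j$ and numbers $c_j>0$ with $\sum c_ju_ju_j^T=I$, and nonnegative integrable $f_j$,

$$\int\prod_jf_j(u_j\cdot\zeta)^{c_j}d\zeta\le\prod_j\Big(\int f_j\Big)^{c_j}.$$

Take $\phi=(\phi_0,\dots,\phi_n)$ orthonormal. Then $\mathrm{Vol}(P)/V_n$ is $2^{n+1}$ times the standard Gaussian measure of the cone $C=\{\zeta:\zeta\cdot\phi\ge0\text{ a.e.}\}$. Since $\int\phi\phi^Td\mu=I$, Carathéodory's theorem provides finitely many $u_j$ in the essential range of $\phi/|\phi|$, with weights $c_j$ as above. We have $\sum c_j=n+1$, and $u_j\cdot\zeta\ge0$ on $C$. Let each $f_j$ be the standard normal density restricted to the positive half-line. The Gaussian measure of $C$ is then at most $2^{-n-1}$. ∎

### 6.2. Lengths of α-geodesics

A one-dimensional α-family is an α-geodesic in the space of all distributions.

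**Theorem 6.** *For $\alpha\le1/3$, every one-dimensional α-family has length at most $\pi=V_1$.*

Proof. Here $0<\beta\le3$. Let a dot denote the derivative with respect to arc length, and let $Y=\dot p/p$. Thus $EY=0$ and $EY^2=1$. Put $\kappa=EY^3$.

The derivative of $a'/a$ with respect to $\theta$ is $-(a'/a)^2$. It follows that $\dot Y=-Y^2/\beta+bY+c$, where $b$ and $c$ do not depend on $x$. Differentiation of $EY=0$ and $EY^2=1$ gives $c=1/\beta-1$ and $b=(1/\beta-1/2)\kappa$. Hence

$$\dot\kappa=\Big(1-\frac3\beta\Big)(EY^4-\kappa^2-1)-\frac{\kappa^2}2-2 .$$

By Pearson's inequality, $EY^4-\kappa^2-1=E(Y^2-\kappa Y-1)^2\ge0$. So $\operatorname{arccot}(\kappa/2)$ has derivative at least 1. It takes values in $(0,\pi)$, which proves the theorem. ∎

### 6.3. Families larger than the simplex

**Theorem 7.** *There is an $n$-dimensional α-family with $\mathrm{Vol}(P)>V_n$ in each of the following cases.*

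*1) $\alpha>1/3$ and $n\ge1$.*

*2) $\alpha<\alpha_0$ and $n\ge14$, where $\alpha_0<-1$ is an absolute constant.*

Proof. The pyramid over an α-family is an α-family. It therefore suffices to take $n=1$ in 1) and $n=14$ in 2).

1) Let $3<\beta<\infty$. Take three atoms with probabilities proportional to $1$, $t^\beta$ and $\varepsilon(1+t)^\beta$, $t>0$. By the symmetry $t\mapsto1/t$, the length is

$$L(\varepsilon)=2\beta\int_0^1\frac{\{t^{\beta-2}+\varepsilon(1+t)^{\beta-2}(1+t^{\beta-2})\}^{1/2}}{1+t^\beta+\varepsilon(1+t)^\beta}\,dt ,\qquad L(0)=\pi .$$

The derivative of the integrand at $\varepsilon=0$, including the factor $2\beta$, is

$$\beta(1+t)^{\beta-2}t^{1-\beta/2}-2\frac d{dt}\,\frac{t^{\beta/2}(1+t)^\beta}{1+t^\beta}.$$

The difference quotients are bounded below. Fatou's lemma gives

$$\liminf_{\varepsilon\to0}\frac{L(\varepsilon)-\pi}\varepsilon\ge2^{\beta-2}\Big\{\beta\int_0^1\Big(\frac{1+t}{2\sqrt t}\Big)^{\beta-2}dt-4\Big\}.$$

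The expression in braces vanishes at $\beta=3$. Since $1+t\ge2\sqrt t$, it is positive, possibly infinite, for $\beta>3$. Thus $L(\varepsilon)>\pi$ for small $\varepsilon$.

For $\alpha=1$, the normal location family has infinite length. For $\alpha>1$, the α-families again have the form (2.1), now with $\beta<0$. Take $p\propto(t+x)^\beta$, $t>0$, with $d\mu=x^{c-1}dx$ on $x>0$ and $0<c<-\beta$. This is a scale family, and so has infinite length.

2) Let $n=2k$, and let $K=\{\ell_1\ge0,\dots,\ell_N\ge0\}$ be the dual of a cyclic polytope. It is simple and has $\frac N{N-k}\binom{N-k}k$ vertices [22]. Consider the family $p_j\propto\ell_j^\beta$, and put $y_j=\ell_j^{\beta/2}$.

Fix a vertex, lying on the facets $j\in S$. Use $(y_j)_{j\in S}$ as coordinates, in a fixed compact subset of $(0,1)^n$. As $\beta\to0$, this region shrinks to the vertex. The remaining $y_j$ tend to 1 on it, and their first derivatives tend to 0. The regions of different vertices are eventually disjoint.

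Exhausting $(0,1)^n$, we see that each vertex contributes in the limit the spherical section of the flat cone

$$\{y:\ y_j=y_*\ (j\notin S),\quad0<y_j<y_*\ (j\in S)\}.$$

The ratio of this contribution to $V_n$ is

$$\mathrm{Prob}\Big\{\max_{1\le j\le n}|\xi_j|<\frac{|\xi_0|}{\sqrt{N-n}}\Big\}\sim\Big(\frac2\pi\Big)^k\frac{(2k-1)!!}{N^k}\qquad(N\to\infty),$$

where the $\xi_j$ are independent standard normal variables. The number of vertices is asymptotic to $N^k/k!$. Consequently

$$\liminf_{N\to\infty}\ \liminf_{\beta\to0}\ \frac{\mathrm{Vol}(P)}{V_n}\ge\binom{2k}k\pi^{-k}.$$

For $k=7$ the right side is $3432/\pi^7>1$. It remains to fix a large $N$ and take $\beta$ small. ∎

## 7. Conclusion

We have shown that the dimension alone limits the size of a mixture family, and that only the simplex reaches the limit. The same principle bounds the volume of an algebraic model by its degree, and determines the asymptotic minimax regret on every convex body. For other α-families the extremal property of the simplex depends on α, with the exact threshold $\alpha=1/3$ in dimension one.

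Three questions are left open. For $n\ge2$ we have proved the sharp bound $V_n$ only at $\alpha=-1$ and $\alpha=0$, although we expect it between these values. For $\alpha<-1$ and $n\ge2$ we have no bound independent of the sample space. Finally, Corollary 2 is asymptotic, and we do not know whether the simplex has the greatest regret for every sample size.
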